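# Minimax rates for the extreme value index with null second-order parameter, for complete and randomly right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the log-gamma law, whose second-order parameter is zero, Hill-type estimators converge at a logarithmic rate. We show that polynomial rates are attainable over nonparametric classes containing both this law and Hall's class, and we find the minimax exponent for every strength of censoring. In these classes the slowly varying factor is a sum of $r$ terms. Each term is an unknown power of $\log x$ times an unknown function having an expansion in $1/\log x$ with factorial remainder. The exponent is one half of a harmonic measure on a surface with $2r$ sheets. The optimal procedure also estimates tail probabilities with vanishing relative error up to levels $\exp(n^c)$. For $r=1$, a weighted estimator is asymptotically normal, without bias, at rates arbitrarily close to the optimal one. If the factorial is raised to any power larger than one, no polynomial rate exists.

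## 1. Introduction

Consider independent non-negative random variables $X$ and $Y$ with continuous distribution functions $F$ and $G$. The data are $n$ independent copies of $Z=\min(X,Y)$ and $\delta=\mathbf 1\{X\le Y\}$. Suppose that $\overline F=1-F$ and $\overline G=1-G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$. The tail $\overline H=\overline F\,\overline G$ of $Z$ then has index $-1/\gamma$, where $1/\gamma=1/\gamma_1+1/\gamma_2$. We include complete data by allowing $Y=\infty$ and $1/\gamma_2=0$. The proportion $p=\gamma/\gamma_1$ of uncensored extremes may be any number in $(0,1]$. We write $\alpha=1/\gamma_1$, and $\delta_{[i:n]}$ denotes the concomitant of the order statistic $Z_{i:n}$.

Einmahl et al. (2008) adapted Hill's estimator to such data. Worms and Worms (2014) proposed Kaplan–Meier versions, whose limit theory was developed by Beirlant et al. (2019) and Bladt and Rodionov (2023). Necir et al. (2026) gave weighted versions covering all $p$, and Beirlant et al. (2016) reduced the bias within Hall's class.

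Our starting point is a remark of Brahimi et al. (2018): Hall's class leaves out the tails with null second-order parameter, such as the log-gamma tail. They proposed a weighted estimator meant to avoid that restriction. We do not use their limit theorems, since that estimator, as printed, is at least $\log(Z_{n-1:n}/Z_{n-k:n})$ whenever the largest observation is censored.

The difficulty they point to is serious. For a log-gamma law other than the Pareto law, the adapted Hill estimator at threshold $t$ has bias of order $1/\log t$. Its accuracy is therefore at best of order $1/\log n$.

Even for complete data, the polynomial minimax rates known to us require a polynomially small departure from the Pareto law. If $\overline F(x)=cx^{-\alpha}(1+O(x^{-\tau}))$, the rate is $n^{-q/(1+2q)}$ with $q=\tau\gamma$. See Hall and Welsh (1984), Drees (2001), Carpentier and Kim (2015) and Boucheron and Thomas (2015), and Zhou (2026) for higher-order power terms. We show that a null second-order parameter does not force a logarithmic rate, and we determine what it costs.

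### 1.1. The model and its exponent

For $\tau>0$, let $\mathcal G_\tau$ be the space of measurable $\ell:[1,\infty)\to\mathbb R$ for which there are numbers $A,c_0,c_1,\dots$ such that
$$
\Big|\ell(u)-\sum_{k<K}c_ku^{-k}\Big|\le A\,\frac{K!}{(\tau u)^K},\qquad u\ge1,\quad K=0,1,2,\dots\tag{1.1}
$$
Let $\|\ell\|_\tau$ be the least such $A$, and put $\ell(\infty)=c_0$. Condition (1.1) is the classical Gevrey condition. The series may diverge, and $\ell$ need not be differentiable. Any bounded term $O(e^{-\tau u})$ may be added to $\ell$.

For integers $r,M\ge1$, let $\mathcal F_r(\tau,M)$ be the class of continuous $F$ such that
$$
\overline F(e^u)=e^{-\alpha u}\sum_{j=1}^r u^{\beta_j}\ell_j(u),\qquad u\ge1,\tag{1.2}
$$
where
$$
\tfrac1M\le\alpha\le M,\quad |\beta_j|\le M,\quad \|\ell_j\|_\tau\le M,\quad \ell_1(\infty)\ge\tfrac1M,\quad \beta_j\le\beta_1-\tfrac1M\ \ (j\ge2).
$$
All of $\alpha,\beta_j,\ell_j$ are unknown. The first term dominates for large $u$, and $\overline F$ is monotone. Hence, uniformly over the class,
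$$
c\,u^{-M}\le e^{\alpha u}\overline F(e^u)\le Cu^M,\qquad u\ge1.\tag{1.3}
$$

For an even integer $m\ge2$ and $\tau,\sigma>0$, define the plane sets
$$
\Sigma^*=\{|w|^m<\tau\}\cup\{|\arg w|<\pi/m,\ \Re w^m>-\tau\},\qquad
\mathcal A=\{|\arg w|<\pi/m,\ \Re w^m\ge\sigma\}.
$$
Put $\Sigma=\Sigma_m(\tau,\sigma)=\Sigma^*\setminus\mathcal A$ and $\Gamma=\partial\mathcal A$. Let $h$ be the bounded harmonic function on $\Sigma$ equal to $1$ on $\Gamma$ and to $0$ on the rest of the boundary. Since $\Sigma$ is star-shaped, $h=\Re g$ for a holomorphic $g$ with $g(0)=h(0)$.

By scaling, $h(0)$ depends only on $m$ and $\tau/\sigma$. We denote it by $\omega_m(\tau/\sigma)$ and set
$$
\mu_r(q):=\tfrac12\,\omega_{2r}(2q).\tag{1.4}
$$

This quantity appears for the following reason. The data determine the Laplace transform of $e^{\alpha u}\overline F(e^u)$, with error about $n^{-1/2}$, on $\Re z>1/(2\gamma)$. In Hall's class the transform has a pole at $0$. Under (1.2) it has a branch point, in general with infinitely many sheets. Its values on successive sheets satisfy a linear recurrence, which allows a maximum principle on finitely many of them.

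The Borel–Laplace calculus used below is classical (see Sauzin, 2014). The idea of changing the type of a singularity and then unfolding it conformally is due to Costin and Dunne (2022), who work with exact Taylor coefficients. Fractional-power error bounds for analytic extrapolation appear in Demanet and Townsend (2019). The link between minimax rates and moduli of continuity comes from Donoho and Liu (1991).

### 1.2. Constructing two estimators for $\gamma_1$

Put $\Lambda_F(u)=-\log\overline F(e^u)$ and $J_n(u)=\#\{i:Z_i\ge e^u\}$. The Nelson–Aalen estimator is
$$
\Lambda_n(u)=\sum_{i=1}^n\frac{\delta_{[n-i+1:n]}}{i}\,\mathbf 1\{Z_{n-i+1:n}\le e^u\}.
$$
Say that a distribution function $\widetilde F$ *fits* if
$$
|\Lambda_n(u)-\Lambda_{\widetilde F}(u)|\le\frac{\log n}{\sqrt{J_n(u)}},\qquad 1\le u\le\log Z_{n:n}.\tag{1.5}
$$
For each $M$, fix a sequence that is dense in $\mathcal F_r(\tau,M)$ for the uniform norm. Take the least $M$ whose sequence has a member that fits. Let $\widehat F$ be the first such member, and let $\widehat\gamma_1$ be its extreme value index. If there is none, take a fixed Pareto law. This estimator uses only $r$ and $\tau$.

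The second estimator is for $r=1$ and depends on constants $\tau_0,\sigma_0,\theta>0$. Let $g$ and $\Gamma$ be those of $\Sigma_2(\tau_0,\sigma_0)$, with $\Gamma$ oriented upwards. Put $\omega_0=g(0)$, $T=\theta\log n$ and $N=\sigma_0T$. Define
$$
\mathcal K(u)=\frac1{2\pi i\sqrt{\pi u}}\int_\Gamma\frac{\exp\{-uw^2+N(g(w)-\omega_0)\}}{(1+w^2/(2\tau_0))^2}\,dw,\qquad
W(v)=\int_{[v-1,v]\cap[\sqrt T,T]}\mathcal K(u)\,du .
$$
Both functions are real by symmetry. The estimator of $\alpha$ and its variance estimate are
$$
\widehat\alpha_n=\sum_{i=1}^n\frac{\delta_{[n-i+1:n]}}{i}W(\log Z_{n-i+1:n}),\qquad
\widehat s_n^{\,2}=\sum_{i=1}^n\frac{\delta_{[n-i+1:n]}}{i^2}W^2(\log Z_{n-i+1:n}).
$$

Section 2 states the results, and Section 3 shows which usual models they cover. The proofs are in Section 4 and rely on three lemmas given in the Appendix.

## 2. Main results

The censoring law $G$ is fixed, and $\gamma$ depends on $F$ through $\gamma_1$. The first two theorems show that $\mu_r(\tau\gamma)$ is the minimax exponent.

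**Theorem 2.1.** *For all $r,\tau,M$ and every $\varepsilon>0$,*
$$
\sup_{F\in\mathcal F_r(\tau,M)}\mathbb P\Big\{|\widehat\gamma_1-\gamma_1|>n^{-\mu_r(\tau\gamma)+\varepsilon}\Big\}\to0 .
$$
*Moreover, there is $c>0$ such that*
$$
\sup_{F\in\mathcal F_r(\tau,M)}\mathbb P\bigg\{\sup_{e\le x\le\exp(n^c)}\bigg|\frac{1-\widehat F(x)}{1-F(x)}-1\bigg|>n^{-c}\bigg\}\to0 .
$$

**Theorem 2.2.** *Let $M\ge2r$, and let $I\subset(1/M,M)$ be a non-empty open interval. For every $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\gamma}\ \sup_{F\in\mathcal F_r(\tau,M),\ \gamma_1\in I}\mathbb P\Big\{|\widetilde\gamma-\gamma_1|>n^{-\mu_r(\tau\gamma)-\varepsilon}\Big\}\ge\frac12 .
$$
*The infimum is over all estimators, including those that know $G$.*

The third theorem gives confidence intervals of polynomially small length.

**Theorem 2.3.** *Let $F\in\mathcal F_1(\tau,M)$ be absolutely continuous for large $x$, with $\liminf_{x\to\infty}xF'(x)/\overline F(x)>0$. Assume that*
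$$
\tau_0<\tau,\qquad \frac1{2\gamma}<\sigma_0<\frac1\gamma,\qquad \frac{\mu_1(\tau_0\gamma)}{\sigma_0\omega_0}<\theta<\gamma .\tag{2.1}
$$
*The interval for $\theta$ is never empty, and*
$$
\frac{\widehat\alpha_n-1/\gamma_1}{\widehat s_n}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad
\widehat s_n=O_{\mathbb P}\big(n^{-1/2+\sigma_0\gamma(1-\omega_0)}\big).
$$
*The last exponent tends to $-\mu_1(\tau\gamma)$ as $\tau_0\uparrow\tau$ and $\sigma_0\downarrow1/(2\gamma)$.*

**Remark 2.1.** By Lemma 6.1, $\mu_r$ is continuous and increasing, $0<\mu_r(q)<q/(1+2q)$, and $\mu_r(q)\to1/2$ as $q\to\infty$. Also,
$$
\frac{q}{2\pi r}\le\mu_r(q)\le\frac1{2r}\cdot\frac q{1+2q},\qquad 0<q\le\tfrac12 .
$$
So the exponent is always positive and always smaller than that of Hall and Welsh. Censoring enters only by replacing $\tau\gamma_1$ with $p\tau\gamma_1$. Nothing special happens at $p=1/2$.

**Remark 2.2.** The classes decrease as $\tau$ increases. If $M$ is given and $\tau$ is not, take the largest $\tau\in\{j/n:1\le j\le n^2\}$ whose dense sequence has a member that fits. The proof of Theorem 2.1 shows that this rule attains the exponent $\mu_r(\tau\gamma)$ for every $\tau$.

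**Remark 2.3.** If $K!$ in (1.1) is replaced by $(K!)^s$ with $s>1$, no polynomial rate is possible, even for $r=1$. To see this, put $t=2\gamma\log n$ and $a=t^{-1}\exp\{-s(\tau t)^{1/s}\}=n^{-o(1)}$. Compare the tails $e^{-\alpha u}$ and $e^{-(\alpha+a)u}\ell(u)$, where $\ell(u)=e^{a\min(u,t)}$. Since
$$
|\ell(u)-e^{at}|\le2at\,\mathbf 1\{u<t\}\le2(K!)^s(\tau u)^{-K},
$$
both belong to the enlarged class. They coincide for $u\le t$, and $\mathbb P\{Z_{n:n}>e^t\}\to0$.

## 3. Application to usual models

**Proposition 3.1.**

*(i) If $\overline F(x)=cx^{-\alpha}(1+O(x^{-\tau}))$, then $F\in\mathcal F_1(\tau,M)$ for some $M$.*

*(ii) A log-gamma law with index $\gamma_1=1/\alpha$ belongs to $\mathcal F_1(\tau,M)$ for every $\tau<\alpha$ and some $M$.*

*(iii) The union of all the classes $\mathcal F_r(\tau,M)$ is closed under finite mixtures, and under minima and maxima of independent variables. It is also closed under multiplication by an independent $\xi>0$ with $\mathbb E\xi^{\alpha+\epsilon}<\infty$ for some $\epsilon>0$. This last operation preserves $r$.*

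*Proof.* Part (i) follows from $e^{-\tau u}\le K!(\tau u)^{-K}$. For (ii), if $\log X$ is gamma distributed with shape $b$ and rate $\alpha$, then
$$
\overline F(e^u)=\frac{\alpha^{b-1}}{\Gamma(b)}\,e^{-\alpha u}u^{b-1}\cdot u\int_0^\infty e^{-tu}(1+t/\alpha)^{b-1}dt,
$$
and Lemma 6.2(i) applies.

For minima, the tails multiply and we use Lemma 6.2(iii). For mixtures and maxima, keep the terms with the smallest $\alpha$ and merge those with equal $\beta_j$. The other terms are absorbed into $\ell_1$ after decreasing $\tau$.

For products, take $k=M+1$ and $\tau'<\min(\tau,\epsilon,\alpha)$. Lemma 6.2(ii) gives
$$
\overline F(e^u)=u^k\sum_j\int_0^{\tau'}e^{-(\alpha+t)u}t^{k-\beta_j-1}\chi_j(t)\,dt+O\big((1+|u|)^ke^{-(\alpha+\tau')u}\big).
$$
This holds for all real $u$, because for $u<1$ both sides are of the order of the error. Replace $u$ by $u-\log\xi$, expand the $k$th power and take expectations. Each $\chi_j$ is then multiplied by functions $\mathbb E[(\log\xi)^i\xi^{\alpha+t}]$, which are bounded and holomorphic on $|t|<\tau'$. Lemma 6.2(i) gives (1.2), with leading coefficient $\ell_1(\infty)\mathbb E\xi^\alpha$. ∎

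## 4. Proofs

The constants $c,C>0$ may change from line to line. They depend only on the fixed parameters.

### 4.1. Preliminaries

The first proposition carries smallness of a function far beyond the range where it is known to be small. It requires no separation between the exponents $b_j$.

**Proposition 4.1.** *Let $m\ge2$ be even, $\tau,\sigma>0$, $M\ge1$, $\omega=\omega_m(\tau/\sigma)$ and $0<\varepsilon<\omega/4$. There are $\rho_0,c,C>0$ with the following property. Let $0<\eta<1$, $0<\rho\le\rho_0$ and*
$$
f(u)=\sum_{j=1}^{m-1}e^{a_ju}u^{b_j}\ell_j(u),\qquad a_j\in[-\rho,\rho],\quad b_j\in[-M,M],\quad\|\ell_j\|_\tau\le1 .
$$
*If $|f(u)|\le\eta u^Me^{(\sigma+\rho)u}$ for all $u\ge1$, then*
$$
|f(u)|\le Cu^{M+2}\big(\eta^{\omega-4\varepsilon}+e^{-cu}\big),\qquad 1\le u\le\rho^{-\varepsilon}.
$$

*Proof.* By Lemma 6.1, we can choose $\tau'<\tau_1<\tau$ and $\sigma'>\sigma$ with $\omega_m(\tau'/\sigma')>\omega-\varepsilon$. In this proof $h$ belongs to $\Sigma_m(\tau',\sigma')$. Choose $\rho_2<\min(1,\tau',\sigma')$ such that $h\ge\omega-\varepsilon$ on $|w|^m\le\rho_2$. Put
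$$
\kappa=\varepsilon/\log(3\tau'/\rho_2),\qquad \rho_1=\tau'e^{-1/\kappa}<\rho_2,\qquad N=\log(1/\eta).
$$
We take $\rho_0$ small in terms of $\rho_1$, $\tau_1-\tau'$ and $\sigma'-\sigma$.

*Step 1: continuation of the Laplace transform.* Let $\lambda_j=M+2-b_j\ge2$. By Lemma 6.2(ii),
$$
u^{-M-2}f(u)=f^\circ(u)+O(e^{(\rho-\tau_1)u}),\qquad
f^\circ(u)=\sum_j\int_0^{\tau_1}e^{(a_j-t)u}t^{\lambda_j-1}\chi_j(t)\,dt.\tag{4.1}
$$
Define $D(z)=\int_1^\infty e^{-zu}u^{-M-2}f(u)\,du$. Then $|D|\le\eta$ on $\Re z\ge\sigma'$, and
$$
D(z)=\Psi(z)+\sum_j\Phi_j(z-a_j),\qquad \Phi_j(z)=\int_0^{\tau_1}\frac{t^{\lambda_j-1}\chi_j(t)}{z+t}\,dt ,
$$
where $\Psi$ is holomorphic and bounded by $C$ on a neighbourhood of $\Re z\ge-\tau'$.

The density $t^{\lambda_j-1}\chi_j(t)$, extended by zero to $t<0$, is Lipschitz away from $\tau_1$. So $|\Phi_j|\le C$ on $\Re z\ge-\tau'-\rho_0$, up to both sides of the cut. Write $\mathsf T\Phi(z)=\Phi(e^{2\pi i}z)$. The Plemelj jump formula continues $\Phi_j$ to the Riemann surface of the logarithm over $0<|z|<\tau_1$, with
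$$
(\mathsf T-1)\Phi_j(z)=-2\pi i\,(e^{i\pi}z)^{\lambda_j-1}\chi_j(-z).
$$
The right side is an eigenfunction of $\mathsf T$ with eigenvalue $e^{2\pi i\lambda_j}$. For $|z|\ge2\rho$, one turn of $z$ is also one turn of $z-a_j$. Hence $D$ continues to all sheets over $2\rho\le|z|\le\tau'$, where
$$
|D(z)|\le C(1+|\arg z|),\qquad (\mathsf T-1)\prod_{j=1}^{m-1}(\mathsf T-e^{2\pi i\lambda_j})\,D=0 .\tag{4.2}
$$
All roots of this recurrence have modulus one. Therefore, for either sign,
$$
|D(z)|\le2^m\max_{1\le k\le m}|D(e^{\pm2\pi ik}z)|.\tag{4.3}
$$

*Step 2: a maximum principle.* On the logarithmic surface, let $\mathcal R$ be the set of $z$ with $|z|>\rho_1$ that satisfy one of the following:

- $|\arg z|<\pi$ and $-\tau'<\Re z<\sigma'$;
- $\pi\le|\arg z|<(m+1)\pi$ and $|z|<\tau'$.

The map $z\mapsto z^{1/m}$ sends $\mathcal R$ into $\Sigma_m(\tau',\sigma')$. For a constant $B>0$, consider
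$$
V(z)=\log|D(z)|+Nh(z^{1/m})+\kappa N\log\Big|\frac z{z+2\tau'}\Big|+B\,\Re z^{-1/(m+1)} .
$$
We may assume $D\not\equiv0$. Then $V$ is subharmonic on $\mathcal R$ and has a finite supremum $S$. Its third term is non-positive.

We have $V\le C$, with $C$ depending on $B$, on all of $\partial\mathcal R$ except the two edges $\arg z=\pm(m+1)\pi$. Indeed, $\log|D|\le-N$ on the boundary line $\Re z=\sigma'$. On $|z|=\rho_1$ the third term is at most $-N$. On the remaining parts $h=0$.

Now let $\arg z=(m+1)\pi$. The points $z_k=e^{-2\pi ik}z$, $1\le k\le m$, have arguments $(m-1)\pi,(m-3)\pi,\dots,-(m-1)\pi$. Compare the terms of $V$ at $z$ and at $z_k$. By Lemma 6.1(iii), $h(z^{1/m})\le h(z_k^{1/m})$. The third term is the same at both points. The fourth term is larger at $z_k$ by at least
$$
B\,(\tau')^{-1/(m+1)}\Big(1+\cos\frac{(m-1)\pi}{m+1}\Big).
$$
Choose $B$ so that this equals $m\log2+1$. Then (4.3) gives $V(z)\le S-1$. The other edge is treated in the same way.

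The maximum principle for subharmonic functions bounded above now gives $S\le\max(C,S-1)$, so $S\le C$. By the choice of $\rho_2$ and $\kappa$,
$$
|D(z)|\le C\eta^{\omega-2\varepsilon},\qquad |z|=\rho_2,\quad|\arg z|\le m\pi .
$$

*Step 3: moving inwards.* The companion matrix of (4.2) has bounded entries and eigenvalues of modulus one. By Schur triangularization, its $k$th power has norm at most $C(1+|k|)^m$. Hence $|D(z)|\le C(1+|\arg z|)^m\eta^{\omega-2\varepsilon}$ on all sheets over $|z|=\rho_2$.

Apply the three-lines theorem to the bounded function $D(e^\zeta)/(1-\zeta)^m$ on the strip $\log(2\rho)\le\Re\zeta\le\log\rho_2$. If $\rho_0\le\rho_2^2/4$, the right edge has weight at least $1-2\varepsilon$ at every point with $\Re\zeta\ge\varepsilon\log\rho$. Therefore
$$
|D(z)|\le C(1+|\log z|)^m\eta^{\omega-4\varepsilon},\qquad \rho^\varepsilon\le|z|\le\rho_2 .\tag{4.4}
$$

*Step 4: inversion.* The assertion is trivial for $u\le1/\rho_2$, so let $1/\rho_2<u\le\rho^{-\varepsilon}$. Fubini's theorem and Cauchy's formula give, on the principal sheet,
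$$
\frac1{2\pi i}\int_{|z|=\rho_2}e^{zu}D(z)\,dz=\sum_j\int_0^{\rho_2+a_j}e^{(a_j-t)u}t^{\lambda_j-1}\chi_j(t)\,dt=f^\circ(u)+O(e^{-\rho_2u}).
$$
Deform the contour into the two sides of $[-\rho_2,-1/u]$ and the circle $|z|=1/u$. On this path $|e^{zu}|\le e$, and the integral of $(1+|\log z|)^m$ is bounded. The result follows from (4.4) and (4.1). ∎

The difference of two tails of the form (1.2) has $2r$ terms. The next proof removes one of them, which is needed for the sharp exponent.

**Proposition 4.2.** *Let $\sigma>0$ and $\omega=\omega_{2r}(\tau/\sigma)$. Suppose that $F,\widetilde F\in\mathcal F_r(\tau,M)$ satisfy*
$$
|\Lambda_{\widetilde F}(u)-\Lambda_F(u)|\le\eta e^{\sigma u},\qquad 1\le u\le\sigma^{-1}\log(1/\eta).\tag{4.5}
$$
*Fix $0<\omega'<\omega$. There is $c>0$ such that, for all small $\eta$ and uniformly in $F,\widetilde F$,*
$$
|\alpha-\widetilde\alpha|\le\eta^{\omega'},\qquad \sup_{1\le u\le\eta^{-c}}\bigg|\frac{1-\widetilde F(e^u)}{1-F(e^u)}-1\bigg|\le\eta^c .
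$$

*Proof.* By symmetry we may assume $\widetilde\beta_1\ge\beta_1$. Put $\Delta=\alpha-\widetilde\alpha$. Using (1.3) and (4.5) at the right endpoint, we see that $\Delta\to0$ uniformly as $\eta\to0$. Let
$$
f(u)=e^{\alpha u}\big(F(e^u)-\widetilde F(e^u)\big)=e^{\Delta u}\sum_ju^{\widetilde\beta_j}\widetilde\ell_j(u)-\sum_ju^{\beta_j}\ell_j(u).
$$
Then $|f(u)|\le C\eta u^Me^{(\sigma+|\Delta|)u}$ for all $u\ge1$. This follows from (4.5) and (1.3) when $\eta e^{\sigma u}\le1$, and from (1.3) alone otherwise.

Introduce the difference operator
$$
\mathsf Cy(u)=\ell_1(u)\,y(u+1)-(1+1/u)^{\beta_1}\ell_1(u+1)\,y(u).
$$
It annihilates $u^{\beta_1}\ell_1(u)$. By Lemma 6.2(iii), it maps each other term $e^{au}u^b\ell$ of $f$ to $e^{au}u^b\ell^*$, with $\|\ell^*\|_{\tau'}\le C$ for any fixed $\tau'<\tau$. Thus $\mathsf Cf$ has $2r-1$ terms.

Assume $\Delta\ne0$ and fix a small $\varepsilon>0$. Apply Proposition 4.1 to a constant multiple of $\mathsf Cf$, with $m=2r$, $\rho=|\Delta|$ and $\tau'$ close to $\tau$. We get
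$$
|\mathsf Cf(u)|\le Cu^{M+2}(\eta^{\omega-5\varepsilon}+e^{-cu}),\qquad 1\le u\le|\Delta|^{-\varepsilon}.\tag{4.6}
$$

In this range $e^{\Delta u}=1+\Delta u+O(\Delta^2u^2)$. Expand all the $\ell_j$ and $\widetilde\ell_j$ by (1.1), to a large fixed order. The highest power in the resulting expansion of $f$ is $\Delta\widetilde\ell_1(\infty)u^{\widetilde\beta_1+1}$. Every other exponent is at most $\widetilde\beta_1+1-1/M$.

The function $\mathsf Cu^\lambda$ has an expansion in $u^{\lambda-1},u^{\lambda-2},\dots$ with first coefficient $\ell_1(\infty)(\lambda-\beta_1)$. Consequently
$$
\mathsf Cf(u)=d_0\Delta\,u^{\widetilde\beta_1}+\sum_{i=1}^Ld_iu^{\lambda_i}+O\big(\Delta^2u^{M+2}+u^{-4/\varepsilon}\big),
$$
where $L\le C$, $\lambda_i\le\widetilde\beta_1-1/M$ and
$$
d_0=\ell_1(\infty)\widetilde\ell_1(\infty)(1+\widetilde\beta_1-\beta_1)\ge M^{-2}.
$$

Let $\mathsf Dy(u)=y(2u)$. The operator $\prod_{i=1}^L(\mathsf D-2^{\lambda_i})$ has bounded coefficients and annihilates the sum over $i$. It multiplies $u^{\widetilde\beta_1}$ by a factor bounded away from zero. Apply it at $U=|\Delta|^{-\varepsilon/2}$, noting that $2^LU\le|\Delta|^{-\varepsilon}$ for small $\eta$. By (4.6),
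$$
|\Delta|U^{-M}\le CU^{M+2}(\eta^{\omega-5\varepsilon}+\Delta^2),
$$
that is,
$$
|\Delta|^{1+(M+1)\varepsilon}\le C\eta^{\omega-5\varepsilon}+C\Delta^2 .
$$
If $(M+1)\varepsilon<1$, the last term is absorbed into the left side. Taking $\varepsilon$ small enough proves the first assertion.

For the second, apply Proposition 4.1 to a constant multiple of $f$ itself, with $m=2r+2$ and $\rho=\eta^{\omega'}$. By (1.3), the relative error is at most $Cu^{2M+2}(\eta^{c_1}+e^{-c_1u})$ for $u\le\eta^{-c_1}$, with some $c_1>0$. Use this bound for $u\ge(2\sigma)^{-1}\log(1/\eta)$, and use (4.5) for smaller $u$. ∎

### 4.2. Proof of Theorem 2.1

Split the range of $\alpha$ into finitely many short closed intervals. By the continuity of $\omega_{2r}$, on each of them we can choose one $\sigma$ such that
$$
2\sigma>1/\gamma,\qquad \tfrac12\omega_{2r}(\tau/\sigma)>\mu_r(\tau\gamma)-\varepsilon/2 .
$$
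By (1.3) and the regular variation of $\overline G$, we then have $\overline H(e^u)\ge ce^{-2\sigma u}$ for $u\ge1$, uniformly in $F$.

By Lemma 6.3, the following two statements hold with probability tending to one, uniformly in $F$:

- $F$ satisfies (1.5) with $\frac12\log n$ in place of $\log n$;
- $J_n(u)\ge n\overline H(e^u)/2$ whenever $n\overline H(e^u)\ge\log n$.

By the first, some member of the dense sequence in $\mathcal F_r(\tau,M)$ fits. The classes increase with $M$, so $\widehat F\in\mathcal F_r(\tau,M)$. Both $F$ and $\widehat F$ fit, so the second statement gives (4.5) for this pair with $\eta=Cn^{-1/2}\log n$. Both conclusions follow from Proposition 4.2. ∎

### 4.3. Proof of Theorem 2.2

We first construct functions that are close to a given polynomial at infinity and yet stay below the noise level.

**Proposition 4.3.** *Let $m\ge2$ be even, $K\ge1$ an integer, $\tau,\sigma,\varepsilon>0$ and $\omega=\omega_m(\tau/\sigma)$. There are $s\in(0,\sigma)$ and $\tau^+>\tau$ for which the following holds as $\eta\to0$. Let $P$ be a real polynomial of degree less than $K$, with coefficients bounded by $\eta^{\omega+\varepsilon}$. Then there are real $C^1$ functions $f_0,\dots,f_{m-2},R$ on $[0,\infty)$ such that $f=P+\sum_jf_j+R$ satisfies*
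$$
|f(u)|+|f'(u)|\le\eta e^{su}.
$$
*Moreover $f(0)=f_j(0)=0$ and, uniformly in $u$ and $P$,*
$$
\|u^{K+j/m}f_j\|_\tau=o(1),\qquad |f_j|+|f_j'|=o(1)(1+u)^{-K},\qquad |R|+|R'|=o(1)e^{-\tau^+u}.
$$

*Proof.* Choose $\kappa\in(0,1)$ such that $\omega(1+\kappa)/(1-\kappa)<\min(1,\omega+\varepsilon)$. Fix
$$
\tau<\tau^+<\tau_1<\tau_2=(1+\kappa)\tau,\qquad s_1=(1-\kappa)\sigma<s<\sigma,
$$
and define $N$ by $e^{-(1-\kappa)N}=\eta$. We work in $\Sigma_m(\tau_2,\sigma)$. By Lemma 6.1, $h(0)\le(1+\kappa)\omega$. By the same lemma, $|e^{-Ng}|\le\eta$ on the part of $\Sigma$ lying in
$$
\mathcal A_1=\{|\arg w|<\pi/m,\ \Re w^m\ge s_1\}.
$$

*Step 1: extension to $\Sigma^*$.* Let $\psi(w)=(1+w^m/(2\tau_2))^{-3}$. Let $\vartheta$ be a smooth cut-off that equals $1$ outside $\mathcal A_1$. Inside $\mathcal A_1$, let it be a function of $\Re w^m$ that vanishes for $\Re w^m\ge s$. Then $\varphi=e^{-Ng}\psi\,\bar\partial\vartheta$ satisfies $|\varphi|\le C\eta(1+|w|)^{-2m-1}$. The function
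$$
E_1(w)=\vartheta(w)\psi(w)e^{-Ng(w)}-\frac1\pi\iint\frac{\varphi(\zeta)}{w-\zeta}\,dA(\zeta)
$$
is holomorphic on $\Sigma^*$, and the area integral is $O(\eta)$ uniformly. Hence $|E_1|\le C$ on $\Sigma^*$ and $|E_1|\le C\eta$ on $\mathcal A_1$. Since $h(0)<1-\kappa$, we also have $|E_1|\ge ce^{-Nh(0)}$ on $|w|\le1/N$.

*Step 2: prescribing Taylor coefficients.* Write $P(u)=\sum_{k<K}p_ku^k$. Put $d=1+m(2K-1)$ and
$$
Q(w)=\sum_{k<K}p_k\,\Gamma(k+1-K-1/m)\,w^{1+m(K-1-k)} ,
$$
where $\Gamma(\cdot)$ is the gamma function. Let $\Pi$ be the Taylor polynomial of degree $d-1$ of $Q/(\psi^{d+1}E_1)$ at $0$. By Cauchy's estimates on $|w|=1/N$, its coefficients are at most $CN^de^{Nh(0)}\eta^{\omega+\varepsilon}=o(1)$.

Set $E=\Pi\psi^{d+1}E_1$, and then replace $E(w)$ by $\frac12(E(w)+\overline{E(\bar w)})$. We obtain
$$
|E|=o(1)|\psi|\ \text{ on }\Sigma^*,\qquad |E|=o(\eta)|\psi|\ \text{ on }\mathcal A_1 .
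$$
Since $E-Q$ vanishes to order $d$ at the origin,
$$
E(w)=Q(w)+\sum_{j=0}^{m-1}w^{d+j}A_j(w^m),
$$
where the $A_j$ are holomorphic and $o(1)$ on $|z|\le\tau_1$.

*Step 3: inversion.* With $b=K+1/m$, define
$$
f(u)=\frac{u^b}{2\pi i}\int_{\Re z=s_1}e^{zu}E(z^{1/m})\,dz .
$$
The bound on $\mathcal A_1$ gives $|f|+|f'|=o(\eta)(1+u)^be^{s_1u}\le\eta e^{su}$.

Move the contour to $\Re z=-\tau_1$, going around the cut $[-\tau_1,0]$. The vertical parts and their derivatives are $o(1)(1+u)^be^{-\tau_1u}$, and we put them in $R$. Along the cut, a term $z^\lambda A(z)$ contributes
$$
-\frac{\sin\pi\lambda}\pi\,u^b\int_0^{\tau_1}e^{-tu}t^\lambda A(-t)\,dt .\tag{4.7}
$$
If $A=1$ and the integral is extended to infinity, this equals $u^{b-\lambda-1}/\Gamma(-\lambda)$. So $Q$ contributes $P(u)$, up to incomplete gamma terms. These obey the same bound as the vertical parts, and we put them in $R$ as well.

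Let $f_j$ be (4.7) with $\lambda=(d+j)/m$ and $A=A_j$. For $j=m-1$ this $\lambda$ is an integer, so $f_{m-1}=0$. For the other $j$ we have $b-\lambda-1=-K-j/m$. The pointwise bounds follow directly from (4.7), and the norm bound follows from Lemma 6.2(i). ∎

To prove the theorem, fix $\alpha$ with $1/\alpha\in I$. Put $\sigma=1/(2\gamma)$, $m=2r$ and $\omega=2\mu_r(\tau\gamma)$. Let $\eta=n^{-1/2}/\log n$ and $a=\eta^{\omega+\varepsilon}$, and take $K\ge1/\omega$. Write $e_K(x)=\sum_{k<K}x^k/k!$ and apply Proposition 4.3 to $P(u)=e_K(-au)-1$.

We share the resulting terms between two distributions. Define
$$
B_0=1-\sum_{j=0}^{r-1}f_j,\qquad B_1=1+e^{au}R+e_K(au)\sum_{j=r}^{2r-2}f_j ,
$$
$$
\overline F_0(e^u)=e^{-\alpha u}B_0(u),\qquad\overline F_1(e^u)=e^{-(\alpha+a)u}B_1(u),\qquad u\ge0 .
$$
We have $B_i(0)=1$, and uniformly $B_i\to1$ and $B_i'\to0$. So $F_0$ and $F_1$ are distribution functions on $[1,\infty)$, and their hazards $\Lambda_i'=\Lambda_{F_i}'$ tend to $\alpha$ uniformly.

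Both have the form (1.2) with $r$ terms. The first term has $\beta_1=0$, with $\ell_1=1-f_0$ for $F_0$ and $\ell_1=1+e^{au}R$ for $F_1$. The other terms have exponents $-j/m\le-1/(2r)$. Their norms are $o(1)$ by Lemma 6.2(iii), since $u^{-K}$ and $u^{-K}e_K(au)$ are polynomials in $1/u$ with bounded coefficients. Hence $F_0,F_1\in\mathcal F_r(\tau,M)$ for large $n$.

Next,
$$
e^{-au}B_1-B_0=f+\big(e^{-au}-e_K(-au)\big)+\big(e^{-au}e_K(au)-1\big)\sum_{j\ge r}f_j .
$$
This function and its derivative are bounded by $\eta e^{su}+Ca^K(1+u)^K\le C\eta e^{su}$. It follows that $|\Lambda_1'-\Lambda_0'|\le C\eta e^{(s+a)u}$.

Put $\overline H_0=\overline F_0\overline G$. The Kullback–Leibler divergence between the two laws of $(Z,\delta)$ is
$$
\int_0^\infty\Big(\Lambda_0'\log\frac{\Lambda_0'}{\Lambda_1'}+\Lambda_1'-\Lambda_0'\Big)\overline H_0(e^u)\,du
\le\int_0^\infty\frac{(\Lambda_1'-\Lambda_0')^2}{\Lambda_1'}\overline H_0(e^u)\,du\le C\eta^2,
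$$
because $s<\sigma$ and $a\to0$. Since $n\eta^2\to0$, the total variation distance between the two sample laws tends to zero.

The two extreme value indices differ by at least $ca=n^{-\mu_r(\tau\gamma)-\varepsilon/2+o(1)}$. Le Cam's two-point inequality and the continuity of $\mu_r$ complete the proof. ∎

### 4.4. Proof of Theorem 2.3

Put $\sigma=1/(2\gamma)$. Lemma 6.1(ii) gives $\sigma\,\omega_2(\tau_0/\sigma)<\sigma_0\omega_0$, so the interval for $\theta$ is non-empty. The same lemma gives the limit of the exponent.

*Step 1: the kernel.* The function $g$ extends continuously to the finite boundary of $\Sigma=\Sigma_2(\tau_0,\sigma_0)$, because $h$ is locally constant there. For $E$ holomorphic near $\overline\Sigma$ with $|E(w)|\le A(1+|w|)$, put
$$
\mathcal I(E)=\frac1{2\pi i}\int_\Gamma\frac{E(w)\,e^{N(g(w)-\omega_0)}}{(1+w^2/(2\tau_0))^2}\,\frac{dw}w .
$$
Since $\Re g=0$ on $\partial\Sigma\setminus\Gamma$, Cauchy's formula gives
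$$
|\mathcal I(E)-E(0)|\le CAe^{-N\omega_0}.\tag{4.8}
$$
We have $\mathcal K(u)=(\pi u)^{-1/2}\mathcal I(we^{-uw^2})$. Estimating this by (4.8), and also directly on $\Gamma$, we find
$$
|\mathcal K(u)|\le Cu^{-1/2}e^{-N\omega_0}\min\big(e^{\tau_0u},\,e^{N-\sigma_0u}\big).\tag{4.9}
$$

*Step 2: the bias.* We claim that, for every fixed $\tau_1>\tau_0$,
$$
\Big|\int_{\sqrt T}^T\mathcal K(u)\ell(u)\,du-\ell(\infty)\Big|\le\|\ell\|_{\tau_1}\,n^{-\theta\sigma_0\omega_0+o(1)},\qquad\ell\in\mathcal G_{\tau_1}.\tag{4.10}
$$
Let $\|\ell\|_{\tau_1}\le1$ and $\tau_0<\tau'<\tau_1$. By Lemma 6.2(ii), $\ell=\ell^\circ+O(\sqrt u\,e^{-\tau'u})$, where
$$
\ell^\circ(u)=\sqrt u\int_0^{\tau'}e^{-tu}t^{-1/2}\chi(t)\,dt
$$
is bounded on $(0,\infty)$. By (4.9), replacing the integral in (4.10) by $\int_0^\infty\mathcal K\ell^\circ$ costs at most $Ce^{-N\omega_0+\tau_0\sqrt T}$.

By Fubini's theorem, the new integral equals $\pi^{-1/2}\mathcal I(E)$, where
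$$
E(w)=w\int_0^{\tau'}\frac{t^{-1/2}\chi(t)}{w^2+t}\,dt=\frac1i\int_{-i\sqrt{\tau'}}^{i\sqrt{\tau'}}\frac{\chi(-v^2)}{w-v}\,dv,\qquad\Re w>0 .
$$
Moving the last path to the left semicircle of radius $\sqrt{\tau'}$ continues $E$ to a bounded holomorphic function near $\overline\Sigma$. Letting $w\downarrow0$ gives $E(0)=\pi\chi(0)=\sqrt\pi\,\ell(\infty)$. Now (4.8) proves (4.10).

By Lemma 6.2(iii) and (iv), the function $\Lambda_F(u+1)-\Lambda_F(u)$ lies in $\mathcal G_{\tau_1}$ for every $\tau_1<\tau$. Its limit is $\alpha$. Therefore
$$
\Big|\int W\,d\Lambda_F-\alpha\Big|\le n^{-\theta\sigma_0\omega_0+o(1)}.\tag{4.11}
$$

*Step 3: the variance.* Put
$$
s_n^2=\int\frac{W^2(v)}{n\overline H(e^v)}\,d\Lambda_F(v).
$$
By (4.9), $|W(v)|\le Ce^{N(1-\omega_0)-\sigma_0v}$. Since $\sigma_0>\sigma$ and $\theta<\gamma$,
$$
s_n\le Cn^{-1/2}e^{N(1-\omega_0)}\le Cn^{-1/2+\sigma_0\gamma(1-\omega_0)}.
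$$

For a lower bound, use (2.1) to choose $\tau_1>\tau_0$ and $\varepsilon>0$ with $\mu^*:=\mu_1(\tau_1\gamma)+\varepsilon/2<\theta\sigma_0\omega_0$. Apply Proposition 4.3 with $m=2$, $K=1$, $\eta=n^{-1/2}$, $P=n^{-\mu^*}$, and $\tau_1$ in place of $\tau$. It gives a function $f$ with
$$
\|f\|_{\tau_1}\le1,\qquad f(\infty)=n^{-\mu^*},\qquad n\int_0^\infty f^2(v)\overline H(e^v)\,dv\le C .
$$
By Lemma 6.2(iii), we may apply (4.10) to $\ell(u)=\int_u^{u+1}f$, with a parameter between $\tau_0$ and $\tau_1$. This gives $\int Wf\,dv\ge n^{-\mu^*}/2$ for large $n$. On the support of $W$ we have $d\Lambda_F\ge c\,dv$. The Cauchy–Schwarz inequality therefore gives
$$
s_n\ge cn^{-\mu^*}.\tag{4.12}
$$
In particular, the bias (4.11) is $o(s_n)$.

*Step 4: the limit law.* Since $\theta<\gamma$, Lemma 6.3 shows that $J_n(v)/(n\overline H(e^v))\to1$ in probability, uniformly in $v\le T+1$. Consider the martingale
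$$
s_n^{-1}\int_{-\infty}^{\,\cdot}W\,\mathbf 1\{J_n>0\}\,(d\Lambda_n-d\Lambda_F).
$$
At time $T+1$ its predictable variation tends to $1$ in probability, and its optional variation is $\widehat s_n^{\,2}/s_n^2$. With probability tending to one, all its possible jumps are bounded by
$$
\frac2{s_n}\sup_{v\le T+1}\frac{|W(v)|}{n\overline H(e^v)}\le\frac{e^{-N\omega_0}\,n^{2\sigma\theta-1+o(1)}}{s_n}\to0 .
$$
Here we used $\sigma_0<2\sigma$ and (4.12).

Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) states that, under this convergence and the Lindeberg condition just checked, the terminal value tends in law to $\mathcal N(0,1)$ and the optional variation tends to $1$ in probability. Together with (4.11), this proves the theorem. ∎

## 5. Concluding notes

Logarithmic convergence for the log-gamma law comes from the estimators in use. Polynomial accuracy is available over a nonparametric class that allows unknown logarithmic powers, lighter contamination and lighter multiplicative factors. It remains available under any strength of regularly varying censoring, and its best exponent is (1.4).

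The results determine the exponent only, so factors of size $n^{o(1)}$ remain open. The estimator of Theorem 2.1 is not designed for computation. The one of Theorem 2.3 needs one conformal map and numerical integration. We have not studied its finite-sample behaviour or a data-driven choice of its constants. Since the exponents can be small, the gain may require large samples.

## 6. Appendix

**Lemma 6.1.**

*(i) On $\Sigma$ we have $h(w)<(\Re w^m+\tau)/(\sigma+\tau)$. If $|\arg w|<\pi/m$, then also $h(w)>\Re w^m/\sigma$.*

*(ii) The function $\omega_m(x)$ is strictly increasing and $\omega_m(x)/x$ is strictly decreasing, so $\omega_m$ is continuous. Also $\omega_m(x)\to1$ as $x\to\infty$, and $x/\pi\le m\,\omega_m(x)\le x/(1+x)$ for $x\le1$.*

*(iii) If $0<t\le\tau^{1/m}$ and $k$ is odd with $|k|\le m-1$, then $h(te^{i\pi k/m})\ge h(te^{\pm i\pi(m-1)/m})$.*

*Proof.* For the upper bound in (i), use the maximum principle on $\Sigma$. For the lower bound, use it on the part of the sector where $0<\Re w^m<\sigma$; elsewhere the bound is trivial.

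For (ii), let $h'$ correspond to $\sigma'>\sigma$. By (i), $\sigma/\sigma'<h'<1$ on $\Gamma$. Hence $(\sigma/\sigma')h(0)<h'(0)<h(0)$, which gives both monotonicity statements.

If $\sigma<\tau$, then $h(0)$ is at least the harmonic measure at $0$ of the slit $[\sigma^{1/m},\tau^{1/m})$ in the disc $|w|^m<\tau$. This tends to $1$ as $\sigma\to0$. If $\tau\le\sigma$, then $h(0)$ is the mean of $h$ over the circle $|w|^m=\tau$. On that circle $h$ vanishes outside the sector, and (i) gives the two bounds.

For (iii), $h$ is symmetric about the real axis. So it suffices to compare $k$ with $k+2$, for $1\le k\le m-3$. Let $w^*$ be the reflection of $w$ in the line of direction $e^{i\pi(k+1)/m}$. This line cuts the disc $|w|^m<\tau$ into two halves, and only one of them meets the sector $|\arg w|<\pi/m$.

On that half, with $\mathcal A$ removed, $h(w)-h(w^*)$ is harmonic. It vanishes on the line. On the rest of the boundary, either $h(w)=1$ or $h(w^*)=0$. Hence it is non-negative. ∎

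The next lemma collects standard facts on Gevrey expansions, with the uniformity that we need.

**Lemma 6.2.** *Let $0<\tau'<\tau$. The constants below are uniform for $\lambda$ in compact subsets of $(0,\infty)$ and $b$ in bounded sets.*

*(i) If $\chi$ is holomorphic and bounded by $1$ on $|t|<\tau$, and real for real $t$, then*
$$
\Big\|u^\lambda\int_0^\tau e^{-tu}t^{\lambda-1}\chi(t)\,dt\Big\|_{\tau'}\le C .
$$
*Any measurable function bounded by $u^\lambda e^{-\tau u}$ satisfies the same norm bound.*

*(ii) If $\|\ell\|_\tau\le1$, there is $\chi$ holomorphic on $|t|<\tau$ and bounded by $C$ on $|t|\le\tau'$, with $\chi(0)=\ell(\infty)/\Gamma(\lambda)$ and*
$$
\Big|u^{-\lambda}\ell(u)-\int_0^{\tau'}e^{-tu}t^{\lambda-1}\chi(t)\,dt\Big|\le Ce^{-\tau'u},\qquad u\ge1 .
$$

*(iii) We have $\|\ell\widetilde\ell\|_\tau\le3\|\ell\|_\tau\|\widetilde\ell\|_\tau$ and $\|(1+1/u)^b\|_\tau\le C$. Also $\|\ell(\cdot+v)\|_{\tau'}\le C\|\ell\|_\tau$ for $0\le v\le1$.*

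*(iv) If $\ell\in\mathcal G_\tau$ is continuous and positive, with $\ell(\infty)>0$, then $\log\ell\in\mathcal G_{\tau'}$.*

*Proof.* Fix $\tau'<\tau_1<\tau_2<\tau$.

(i) The Taylor coefficients of $\chi$ satisfy $|\chi_k|\le\tau^{-k}$. Treating $t\le\tau_1$ and $t>\tau_1$ separately, we get
$$
\Big|\chi(t)\mathbf 1\{t<\tau\}-\sum_{k<K}\chi_kt^k\Big|\le C(t/\tau_1)^K,\qquad t\ge0 .
$$
Integration bounds the remainder of order $K$ by $C\Gamma(K+\lambda)(\tau_1u)^{-K}\le CK!(\tau'u)^{-K}$. The last assertion follows from $e^{-\tau'u}\le K!(\tau'u)^{-K}$.

(ii) Letting $u\to\infty$ in (1.1) gives $|c_k|\le k!\tau^{-k}$. Put $\chi(t)=\sum_kc_kt^k/\Gamma(k+\lambda)$ and
$$
y(u)=\ell(u)-u^\lambda\int_0^{\tau_2}e^{-tu}t^{\lambda-1}\chi(t)\,dt .
$$
The expansion of $y$ vanishes, so (i) gives $|y(u)|\le CK!(\tau_1u)^{-K}$ for all $K$. Multiply by $(\tau'u)^K/K!$ and sum over $K$. This yields $|y(u)|\le Ce^{-\tau'u}$. The integral over $[\tau',\tau_2]$ is also $O(e^{-\tau'u})$.

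(iii) The remainder of order $K$ of a product is at most
$$
\|\ell\|_\tau\|\widetilde\ell\|_\tau(\tau u)^{-K}\sum_{k\le K}k!(K-k)!,
$$
and the sum is at most $3K!$. The second bound is Taylor's formula. For the shift, write (ii) at $u+v$, with $\lambda=1$ and $\tau_1$ in place of $\tau'$. This replaces $\chi(t)$ by $e^{-tv}\chi(t)$. Then apply (i) and multiply by $1+v/u$.

(iv) We may assume $\ell(\infty)=1$. Then $u(\ell-1)\in\mathcal G_{\tau_2}$, so (ii) gives
$$
\ell(u)=1+\int_0^{\tau_1}e^{-tu}\chi(t)\,dt+O(e^{-\tau_1u}).
$$
Consider the convolution powers of $\chi$ in the disc $|t|\le\tau_1$, and those of $\chi\mathbf 1_{[0,\tau_1]}$ on $[0,\infty)$. They agree on $[0,\tau_1]$, and in both cases the $k$th power is bounded by $C^k|t|^{k-1}/(k-1)!$. The logarithmic series therefore gives, for large $u$,
$$
\log\ell(u)=\int_0^{\tau_1}e^{-tu}\sum_{k\ge1}\frac{(-1)^{k-1}}k\chi^{*k}(t)\,dt+O(e^{-\tau_1u}).
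$$
By continuity this holds for all $u\ge1$. Now apply (i) and (iii). ∎

**Lemma 6.3.** *For all continuous $F$ and $G$,*
$$
\mathbb P\Big\{\sup_{u\le\log Z_{n:n}}\sqrt{J_n(u)}\,|\Lambda_n(u)-\Lambda_F(u)|>\tfrac12\log n\Big\}\le\frac{16(1+\log_2n)}{\log^2n}.
$$
*Also, for $\epsilon>0$,*
$$
\mathbb P\Big\{\sup_{u\le t}\Big|\frac{J_n(u)}{n\overline H(e^u)}-1\Big|>\epsilon\Big\}\le\frac1{\epsilon^2n\overline H(e^t)} .
$$

*Proof.* For $k=1,2,4,\dots$ up to $n$, the process
$$
U_k(u)=\int_{-\infty}^u\mathbf 1\{J_n\ge k\}\,(d\Lambda_n-d\Lambda_F)
$$
is a martingale. Its quadratic variation is at most $\sum_{i\ge k}i^{-2}\le2/k$. By Doob's inequality, $\sup|U_k|$ exceeds $\log n/\sqrt{8k}$ with probability at most $16/\log^2n$. When $k\le J_n(u)<2k$, we have $\Lambda_n(u)-\Lambda_F(u)=U_k(u)$. A union bound over $k$ gives the first inequality.

The second is Doob's inequality for the martingale $J_n(u)/(n\overline H(e^u))$, whose variance at $t$ is at most $1/(n\overline H(e^t))$. ∎
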